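# The Processor–Time Trade-off for Learning DFA in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Díaz, Gavaldà, and Watanabe (1994) proved that, with polynomially many processors, learning an $n$-state deterministic finite automaton (dfa) from Membership and Equivalence queries takes parallel time $\Theta(n/\log n)$. This paper asks how many processors that speed requires. For every $\varepsilon>0$ we give a CRCW PRAM learner with time $O(n/\log n)$ and $O(m\,n^{1+\varepsilon})$ processors, where $m$ bounds the length of counterexamples. The exponent of $n$ is optimal: $n^{1+o(1)}m^{O(1)}$ processors do not suffice. Behind this lies a tight trade-off. Over a fixed alphabet of $k$ letters, with $p\ge 2n$ queries per round and $4\log_k p\le m\le p$, the optimal number of rounds is $\Theta(1+n/\log(p/n))$. For Equivalence queries we also find the leading constant: with $n^\alpha$ queries in all, $\alpha>2$, their optimal number is $(1+o(1))\,n/((\alpha-2)\log_k n)$. The algorithms are deterministic, and the lower bounds hold for randomized learners with arbitrary hypotheses.

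## 1 Introduction

In Angluin's model of query learning, an unknown language must be identified exactly by questioning a teacher. Angluin [Ang87] showed that dfa can be learned in polynomial time from Membership and Equivalence queries. Rivest and Schapire [RS93] lowered the number of queries to $O(n^2+n\log m)$ for a fixed alphabet.

The parallel version of the problem was studied by Balcázar, Díaz, Gavaldà, and Watanabe [BDGW94a]; see also their survey [BDGW97]. They gave a CRCW PRAM learner with time $O(n/\log n)$ and polynomially many processors, and proved that no polynomial number of processors achieves time $o(n/\log n)$. Their lower bound combines a simulation of Bshouty and Cleve [BC92] with trade-offs between the two types of queries [BDGW94b, BGHM96]. Their polynomial is not optimized, and it is at least cubic in $n$. We know of no later improvement of this parallel bound.

Since the order $n/\log n$ cannot be lowered, the question is what it costs. We first show that $O(m\,n^{1+\varepsilon})$ processors achieve it, for any fixed $\varepsilon>0$. If only rounds of queries are counted, the same algorithm takes $O(1+n/\log(p/n))$ rounds of $p$ queries each, for every $p\ge\max(2n,m)$.

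Next we prove a matching lower bound on rounds. Thus $n\log n$ queries per round give $\Theta(n/\log\log n)$ rounds, and $n2^{\sqrt{\log n}}$ queries per round give $\Theta(n/\sqrt{\log n})$ rounds. In particular, time $O(n/\log n)$ is impossible with $n^{1+o(1)}m^{O(1)}$ processors. The proof allows random choices, arbitrary hypotheses, and unlimited computation.

Finally, we count Equivalence queries. The results of [BDGW94b, BGHM96] give their order, $\Theta(n/\log n)$, for polynomial-time learners. We determine their number up to a factor $1+o(1)$, as a function of the total query budget.

Several ingredients come from earlier work. Testing all short extensions of the known states is the W-method of Vasilevskii [Vas73] and Chow [Cho78]; see [VM25] for a recent analysis. Lookahead of this kind is used for learning in [BDGW94a, BDGW94b, BGHM96] and in the $L^{\#}_h$ algorithm of [KGV23]. It is known that a wrong hypothesis which passes these tests must lack many states (compare Lemma A.4 of [BDGW94a]). Our main new tool *finds* those states, in three rounds and with few queries. It extends the counterexample search of [RS93], which finds one state. Our hard targets are finite sets of hidden words, in the tradition of the lower bounds in [Vas73, BDGW94b, BGHM96].

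Two questions remain open. We do not know whether the factor $m$ in the processor bound is necessary. Also, for $p=n^{1+o(1)}$ we match the lower bound in rounds of queries, but not in PRAM steps.

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $k\ge2$ letters. Hidden constants may depend on $k$, and $\log$ means $\log_2$. The empty word is $\lambda$, and $\Sigma^{\le c}$ is the set of words of length at most $c$. The target language $L$ is accepted by a dfa with at most $n$ states. We write $L(x)=1$ if $x\in L$, and $L(x)=0$ otherwise.

A Membership query on $x$ returns $L(x)$. An Equivalence query on a hypothesis $H$ returns YES if $H$ defines $L$. Otherwise it returns a *counterexample*, a word on which $H$ and $L$ disagree. A *teacher* is any function that maps queries to correct answers. As usual, a resource bound involving $m\ge 1$ must hold for as long as no counterexample longer than $m$ has been received.

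We use two cost models. In the *round model*, the learner knows $n$ and $m$. In each round it submits a batch of queries of either type and receives all the answers. Computation between rounds is not charged.

To make the lower bounds as strong as possible, we let the learner be randomized and use arbitrary languages as hypotheses. It *succeeds* if, within its resource bounds, it outputs $L$ or receives a counterexample longer than $m$. It must succeed with probability at least $1/2$ for every target and teacher. We define:

- $R(n,m,p)$, the least number of rounds for a learner that asks at most $p$ queries per round;
- $D(n,m,Q)$, the least number of rounds containing an Equivalence query for a learner that asks at most $Q$ queries in all.

The learners we construct are deterministic and always correct, and their hypotheses are dfa with at most $n$ states.

In the *PRAM model*, all computation is charged. Our algorithm runs on a COMMON CRCW PRAM, where simultaneous writes to a cell must agree. In one step a processor can do arithmetic on indices, concatenate two words, extract a subword, or ask one query. Operations on words serve only to read counterexamples and to form queries.

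The processor count in Appendix B of [BDGW94a] also begins with unit-cost operations on words, and is then multiplied by the word length to obtain bit processors. Our counts refer to the unit-cost model. One step of $p$ processors asks at most $p$ queries, so lower bounds on $R$ apply to PRAM time under every write convention.

## 3 The Algorithm

We prove two upper bounds with one algorithm.

**Theorem 3.1.** For every fixed $\varepsilon>0$, a deterministic COMMON CRCW PRAM learns dfa in time $O(n/\log n)$ with $O(m\,n^{1+\varepsilon})$ processors. It need not know $n$ or $m$.

**Theorem 3.2.** Let $p\ge2n$. Suppose that $m\le p$, or that $m\le(p/n)^\alpha$ for a fixed $\alpha$. Then
$$R(n,m,p)=O\!\left(1+\frac{n}{\log(p/n)}\right).$$
The learner is deterministic, and its total computation time is polynomial in $p$.

Before giving the details, we explain where the savings come from. The algorithm of [BDGW94a] inserts every prefix of a counterexample into its table. It also keeps all the new states that an iteration reveals, and it compares all rows afresh each time.

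We instead add $\Theta(h)$ states in every iteration, for a parameter $h$. Then only a thin strip of the table is new, and the rest need not be examined again. Two difficulties must be overcome. A counterexample has to yield $h$ states at once, since $h$ successive searches in the style of [RS93] would cancel the speed-up. And an expansion of the table that reveals few states has to yield a well-tested hypothesis immediately. Lemmas 3.3 and 3.4 provide these two properties.

**(Bases and Faults)**

For a word $x$ and a set of words $E$, let $row_E(x)=(L(xe))_{e\in E}$. A *basis* is a pair $(S,E)$ of finite sets of words, both containing $\lambda$, such that the words of $S$ have pairwise different $E$-rows. We call the elements of $E$ *columns*. Words with different rows reach different states of the target, so $|S|\le n$.

A basis is *closed* if for all $s\in S$ and $a\in\Sigma$ some word $\delta(s,a)\in S$ has the same $E$-row as $sa$. We then extend $\delta$ to words in the usual way. The dfa $M(S,E)$ has state set $S$, initial state $\lambda$, transition function $\delta$, and accepting set $S\cap L$.

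A *fault* of a closed basis is a triple $(s,w,e)\in S\times\Sigma^*\times E$ such that
$$L(swe)\ne L(\delta(s,w)\,e).$$
Its *length* is $|w|$. A counterexample $w$ to $M(S,E)$ gives the fault $(\lambda,w,\lambda)$. For $c\ge1$, a basis is *$c$-clean* if it is closed and has no fault of length at most $c$. Every closed basis is 1-clean.

**(Expanded Tables and Promotion)**

Given a basis, let $X_j$ be the table with rows indexed by $S\Sigma^{\le j}$, columns indexed by $\Sigma^{\le j}E$, and entries $L(xy)$. It has at most $n$ distinct rows. A row is *unrepresented* if no word of $S$ has that row.

We *promote* a set of at most $g$ distinct unrepresented rows as follows. First add to $S$ one index of each row. Then, for each pair of words in the enlarged $S$ with equal $E$-rows, add to $E$ a column of the table on which they differ. The result is a basis. The old words have distinct $E$-rows, so each new word lies in at most $g$ such pairs. Hence at most $g$ columns are added per new word.

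**(The Algorithm)**

Figure 1 shows the learner. Its parameter is an integer $h\ge8$, and $g=\lfloor h/8\rfloor$.

```
 1. S := {λ};  E := {λ};
 2. loop
 3.    if X_{4g} has at least |S| + g distinct rows then
 4.       promote g unrepresented rows of X_{4g}
       else
 5.       promote all unrepresented rows of X_g;
 6.       if (S,E) has a fault of length at most h then
 7.          use it to add g words to S
          else
 8.          ask the Equivalence query M(S,E);
 9.          if the answer is YES then output M(S,E) and halt
10.          else obtain a fault from the counterexample
                  and use it to add h words to S
```

*Figure 1: The learning algorithm*

*Line 5.* The table $X_g$ is a subtable of $X_{4g}$, so fewer than $g$ rows are promoted here.

*Lines 7 and 10.* These apply Lemma 3.3 below, with $c=g$ and $c=h$ respectively.

*Membership queries.* In the round model, the learner stores $L(sue)$ for all $s\in S$, $u\in\Sigma^{\le h}$ and $e\in E$. Initially, and after each change of the basis, it asks for the missing values in one batch. Since $8g\le h$, lines 3–6 need no other queries.

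**(Correctness)**

The following two lemmas are proved in Appendix A.

**Lemma 3.3.** Let $(S,E)$ be $c$-clean, and let $(s,w,e)$ be a fault of length $\ell$. Then a new basis can be formed by adding exactly $c$ words of $S\Sigma^{\le c}$ to $S$ and at most $c$ columns to $E$. Each new column has the form $ve$ with $v$ a proper suffix of $w$. The new basis can be found with Membership queries in either of two ways:

- (a) in at most three rounds, with $O(\ell+ck^c\sqrt\ell)$ queries;
- (b) for any integer $B\ge2$, in $\lceil\log_B\ell\rceil$ rounds of $O(cB|S|k^c)$ queries each.

**Lemma 3.4.** Let $(S,E)$ be a basis for which $X_{4g}$ has fewer than $|S|+g$ distinct rows. Then promoting all unrepresented rows of $X_g$ gives a $g$-clean basis.

By Lemma 3.4, the basis is $g$-clean after line 5. Hence line 6 is well defined, and Lemma 3.3 applies in line 7. If line 8 is reached, the basis is $h$-clean, so Lemma 3.3 applies in line 10 too.

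Every iteration that does not halt adds at least $g$ words to $S$, and every counterexample adds $h$ words. Since $|S|\le n$, the algorithm halts with a correct dfa after
$$\text{at most } 1+n/g \text{ iterations and } 1+n/h \text{ Equivalence queries.}\tag{1}$$

Each new word brings at most $g$ columns, so $|E|\le hn$. One change of the basis adds at most $h$ words and at most $h^2$ columns. The stored values therefore cost
$$O(h^2nk^h)\text{ queries per change, and } O(hn^2k^h)\text{ queries in all.}\tag{2}$$

**(Conclusion of the Proofs)**

For Theorem 3.2, take $h=8+\lfloor\frac13\log_k(p/n)\rfloor$, so that $nk^{3h}=O(p)$. By (2), each change of the basis costs $O(p)$ queries. The faults we process have length $\ell\le\max(m,h)$.

If $m\le p$, use method (a) of Lemma 3.3. Since $hk^h\sqrt\ell\le \ell+h^2k^{2h}$, it asks $O(p)$ queries. If $m\le(p/n)^\alpha$, use method (b) with $B=k^h$. It takes $O(1)$ rounds of $O(hnk^{2h})=O(p)$ queries.

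In both cases an iteration consists of $O(1)$ batches of $O(p)$ queries, and each batch splits into $O(1)$ rounds. All other computation is polynomial in $p$. Theorem 3.2 now follows from (1).

For Theorem 3.1, Appendix B implements the algorithm on a PRAM when $n$ is known, and Appendix C removes that assumption.

## 4 Lower Bound

All our lower bounds follow from one estimate on the number of rounds that contain Equivalence queries.

**Theorem 4.1.** There is a constant $C$, depending only on $k$, with the following property. Let $n$ be sufficiently large, $Q\ge n^2$, and $m\ge2\log_kQ$. Put $\beta=\log_k(Q/n^2)$. Then
$$D(n,m,Q)\ \ge\ \frac{n}{\beta+C\log(\beta+2)}-1 .$$

The proof uses two ideas. First, hidden words can share the states that read their beginnings and their ends. Each word then costs only about $\beta$ states, although it is too long to be guessed. Second, a suitable teacher gives away only one such word per round, however many hypotheses the round contains.

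*Proof.* Let $\ell$ be the least nonnegative integer such that
$$k^\ell\ge80(\ell+3k)^3\,Q/n^2,$$
and put $\gamma=\ell+3k$. Then $\gamma=\beta+O(\log(\beta+2))$. It suffices to prove $D(n,m,Q)\ge n/(\gamma+2)-1$. Let $r=\lfloor n/\gamma\rfloor$. The claim is trivial if $r=0$, so assume $r\ge1$. Then $r\ge n/(2\gamma)$.

*The target.* Let $t\ge0$ be least with $K=k^t\ge r$, so that $K<kr$. Fix distinct words $x_1,\dots,x_r\in\Sigma^t$. Choose $z_1,\dots,z_r$ independently and uniformly from $\Sigma^{\ell+t}$, a set of size $Z\ge rk^\ell$. Call $x_iz_i$ the $i$th *key*, and let $L$ be the set of keys. For large $n$, the common length of the keys satisfies
$$m_0=2t+\ell\le\log_kQ+O(\log\log Q)\le m .$$

To bound the number of states, we count the nonempty residuals $\{v:uv\in L\}$. At most $2K-1$ arise from words $u$ with $|u|\le t$, and at most $r\ell$ from words with $t<|u|\le t+\ell$. Each remaining one is a singleton $\{v\}$ with $|v|<t$, and there are fewer than $K$ of these. With the empty residual included, $L$ needs at most $3K+r\ell\le r\gamma\le n$ states.

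*The teacher.* For a hypothesis $H$, let $H_0=H\cap\Sigma^{m_0}$.

- If $H_0\not\subseteq L$, the teacher returns the lexicographically first word of $H_0\setminus L$.
- If $H_0\subsetneq L$, it returns the key of least index that is missing from $H_0$.
- If $H_0=L$, it gives any fixed correct answer.

To succeed, the learner must submit or output a hypothesis with $H_0=L$.

*A simulation.* Take a learner with at most $Q$ queries and at most $D$ rounds containing Equivalence queries. We run it with a simulator that does not know the $z_i$. The simulator can make a *guess*, that is, test whether $z_i=z$. It can also have a key *disclosed*. A key is *known* once it has been correctly guessed or disclosed.

The simulator guesses only unknown keys and never repeats a guess. As soon as an unknown key has received at least $Z/2$ wrong guesses, it is disclosed. Call this a *forced* disclosure.

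A Membership query is answered with at most one guess. For each hypothesis $H$, submitted or output, the simulator scans $H_0$ in lexicographic order. It decides the membership of each word and stops at the first word outside $L$. A scan makes at most one wrong guess. If it finds a word outside $L$, that word is the teacher's answer. Otherwise $H_0$ now consists of known keys.

After all the scans of a round containing Equivalence queries, the unknown key of least index is disclosed, if there is one. This key is missing from every hypothesis of the round that is still unanswered, and all keys of smaller index are known. So the simulator can now give the teacher's answer to each of these hypotheses.

The simulation ends when all keys are known or the learner stops. Scanning a hypothesis with $H_0=L$ makes all keys known. Hence all keys become known with probability at least $1/2$.

*Counting.* There are at most $Q+1$ wrong guesses. Hence there are at most $2(Q+1)/Z$ forced disclosures, and at most $Q+1+r$ guesses in all.

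Condition on the learner's random choices and on everything the simulator has seen. Each unknown $z_i$ is then uniform over its values not yet excluded, and there are more than $Z/2$ of these. Thus each guess is correct with conditional probability at most $2/Z$.

Let $Y$ be the number of correct guesses plus the number of forced disclosures. Then
$$\mathbb E[Y]\le\frac{4(Q+1)+2r}{Z}\le\frac{10Q}{rk^\ell}\le\frac{n^2}{8\gamma^3r}\le\frac r{2\gamma}.$$
At most $D$ further keys are disclosed, so $Y\ge r-D$ with probability at least $1/2$. It follows that $r-D\le2\,\mathbb E[Y]\le r/\gamma$. Therefore
$$D\ge\Bigl(\frac n\gamma-1\Bigr)\Bigl(1-\frac1\gamma\Bigr)\ge\frac n{\gamma+2}-1.\qquad\square$$

**Corollary 4.2.** For sufficiently large $n$, $p\ge2n$, and $m\ge4\log_kp$,
$$R(n,m,p)=\Omega\!\left(1+\frac n{\log(p/n)}\right).$$
If also $m\le p$, or $m\le(p/n)^\alpha$ for a fixed $\alpha$, then this bound is tight.

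*Proof.* Write $R=R(n,m,p)$. We may assume $R\le n$. Apply Theorem 4.1 with $Q=np\le p^2$, so that $\beta=\log_k(p/n)$. It gives $R+1=\Omega(n/\log(p/n))$. Moreover $R\ge1$, because a learner without queries cannot output each of three different targets with probability $1/2$. Tightness is Theorem 3.2. $\square$

**Corollary 4.3.** No PRAM learner with $n^{1+o(1)}m^{O(1)}$ processors learns dfa in time $O(n/\log n)$. This holds even with randomization and arbitrary hypotheses.

*Proof.* Take $m=\lceil8\log_kn\rceil$. For large $n$, the number of processors is bounded by some $p=n^{1+o(1)}$ with $2n\le p\le n^2$. Corollary 4.2 applies, and $\log(p/n)=o(\log n)$. $\square$

## 5 Counting Equivalence Queries

We finish by showing that neither the algorithm nor Theorem 4.1 loses a constant factor in the number of Equivalence queries.

**Theorem 5.1.** Let $Q\ge n^2$ and $m\ge2\log_kQ$ be functions of $n$, and put $\beta=\log_k(Q/n^2)$. If $\log\log m=o(\beta)$ and $\beta=o(n)$, then
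$$D(n,m,Q)=(1+o(1))\,\frac{n}{\log_k(Q/n^2)} .$$
The upper bound is attained by a deterministic sequential learner whose running time is polynomial in $Q$ and $m$.

*Proof.* The assumptions imply $\beta\to\infty$, so Theorem 4.1 gives the lower bound.

For the upper bound, run the algorithm with method (b) and $B=2$, asking one query at a time. Lemma 3.3 is applied at most $n/g$ times, and each application costs $O(hnk^h\log(m+h))$ queries. Together with (1) and (2), this gives a total of $O(n^2k^h(h+\log m))$ queries. The total is at most $Q$ for
$$h=\lfloor\beta-\log_k(\beta+\log m)-C'\rfloor=(1-o(1))\beta,$$
where $C'$ is a large enough constant. By (1), the number of Equivalence queries is at most $1+n/h=(1+o(1))n/\beta$. $\square$

For example, let $Q=n^\alpha$ with $\alpha>2$ fixed, and let $2\alpha\log_kn\le m\le n^{O(1)}$. Then the optimal number of Equivalence queries is
$$(1+o(1))\,\frac{n}{(\alpha-2)\log_kn},$$
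and a polynomial-time learner attains it. Randomization, unlimited computation, arbitrary hypotheses, and charging a whole batch of Equivalence queries as one do not improve the leading term.

## Appendix A. Proofs of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** Write $w=w_1\cdots w_\ell$. Since the basis is $c$-clean, $\ell>c\ge1$. For $0\le j\le\ell$, put
$$s_j=\delta(s,w_1\cdots w_j),\qquad e_j=w_{j+1}\cdots w_\ell\,e,$$
and let $b=L(s_\ell e)$. Call position $j$ *bad* if $L(s_je_j)\ne b$. Position $0$ is bad, and position $\ell$ is not.

Choose a bad position $i$ and a set $T\subseteq S$ that contains $s_j$ for every bad $j\ge i$. For method (a), let $i$ be the last bad position and $T=\{s_i\}$. For method (b), let $i=0$ and $T=S$.

For $i\le j\le\ell$, a *witness* for $j$ is a pair $(t,u)\in T\times\Sigma^{\le c}$ such that
$$\delta(t,u)=s_j\quad\text{and}\quad L(tue_j)\ne b .$$
Let $d(j)$ be the least value of $|u|$ over all witnesses for $j$. If there is no witness, let $d(j)=c+1$.

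**Claim 1.** The function $d$ has the following properties.

1. $d(j)=0$ if and only if $j$ is bad. In particular, $d(i)=0$.
2. $d(\ell)=c+1$.
3. $d(j+1)\le d(j)+1$ for $i\le j<\ell$.

*Proof.* The only possible witness with $u=\lambda$ is $(s_j,\lambda)$. By the choice of $T$, it is a witness exactly when $j$ is bad. This proves part 1.

A witness $(t,u)$ for $\ell$ would give a fault $(t,u,e)$ of length at most $c$. This proves part 2.

Part 3 is trivial if $d(j)\ge c$. Otherwise, a shortest witness $(t,u)$ for $j$ gives the witness $(t,uw_{j+1})$ for $j+1$. $\square$ Claim 1

Let $1\le r\le c$. By parts 1 and 2, some $j$ satisfies $d(j)\le r<d(j+1)$. By part 3, every such $j$ has $d(j)=r$. So we may choose a position $j_r$ with $d(j_r)=r$, and a witness $(t_r,u_r)$ for it with $|u_r|=r$. Put $x_r=t_ru_r$.

**Claim 2.** Every $y\in S\cup\{x_1,\dots,x_{r-1}\}$ differs from $x_r$ on a column of $E\cup\{e_{j_r}\}$.

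*Proof.* Since the basis is $c$-clean, each $x_q$ has the $E$-row of $s_{j_q}$. Suppose that $y$ and $x_r$ have the same $E$-row. We know that $L(x_re_{j_r})\ne b$, so it suffices to show $L(ye_{j_r})=b$.

If $y\in S$, then $y=s_{j_r}$. The equality holds because $d(j_r)>0$, so $j_r$ is not bad.

If $y=x_q$ with $q<r$, then $\delta(t_q,u_q)=s_{j_q}=s_{j_r}$. The pair $(t_q,u_q)$ is not a witness for $j_r$, because $|u_q|=q<d(j_r)$. Hence the equality holds again. $\square$ Claim 2

Thus adding $x_1,\dots,x_c$ to $S$ and $e_{j_1},\dots,e_{j_c}$ to $E$ gives a basis with $c$ more words. Each $j_r$ exceeds $i\ge 0$, so the new columns have the required form.

It remains to find the positions $j_r$. Evaluating $d(j)$, together with a shortest witness, takes one batch of $O(|T|k^c)$ queries. For each $r$, maintain an interval $[j',j'']$ with $d(j')\le r<d(j'')$, starting from $[i,\ell]$. Evaluating $d$ at $O(B)$ evenly spaced points gives a subinterval with the same property and of length at most $\lceil(j''-j')/B\rceil$. No monotonicity of $d$ is needed for this.

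After $\lceil\log_B\ell\rceil$ rounds the interval has length one, and its left end serves as $j_r$. Running the $c$ searches together proves (b). For (a), find all bad positions in one round of $\ell+1$ queries, and then search with $|T|=1$ and $B=\lceil\sqrt\ell\rceil$. $\square$

**Proof of Lemma 3.4.** We first show that some small extension $(S^\circ,E^\circ)$ of $(S,E)$ is $3g$-clean. This extension is used only in the analysis. Start from $(S,E)$, and apply the following steps for as long as possible.

- If the current basis is not closed, add a word $sa$ with a new row, where $s\in S^\circ$ and $a\in\Sigma$.
- If it is closed but not $3g$-clean, take a shortest fault, of length $c+1\le3g$. Then $c\ge1$ and the basis is $c$-clean. Add $c$ words and their columns by Lemma 3.3.

A step that adds $c$ words takes them from $S^\circ\Sigma^{\le c}$, and takes its columns from $\Sigma^{\le c}E^\circ$. So, after $\tau$ words have been added in total,
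$$S^\circ\subseteq S\Sigma^{\le\tau}\quad\text{and}\quad E^\circ\subseteq\Sigma^{\le\tau}E .$$

Each step adds between $1$ and $3g$ words. If $\tau$ ever became at least $g$, then at the first such moment we would have $\tau<4g$. The table $X_{4g}$ would then have at least $|S|+g$ distinct rows, contrary to the assumption. Hence the process stops with $\tau<g$, at a $3g$-clean basis. Let $\delta^\circ$ be its transition function.

Put $F=\Sigma^{\le g}E$. For $s\in S$, $|u|\le2g$, $|v|\le g$ and $e\in E$, two applications of $3g$-cleanness give
$$L(suve)=L(\delta^\circ(s,uv)\,e)=L(\delta^\circ(s,u)\,ve).$$
That is,
$$row_F(su)=row_F(\delta^\circ(s,u))\qquad(s\in S,\ |u|\le2g).\tag{3}$$

The words of $S^\circ$ lie in $S\Sigma^{\le g}$, and they have distinct $F$-rows because $E^\circ\subseteq F$. By (3), they represent every row of $X_g$. Let $(S',E')$ be the basis obtained by promotion. Then $E'\subseteq F$, and $S'$ also represents every row of $X_g$ exactly once. So there is a bijection $\psi:S^\circ\to S'$ that preserves $F$-rows.

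Take $x\in S'$, and write $x=su$ with $s\in S$ and $|u|\le g$. By (3), $\psi^{-1}(x)=\delta^\circ(s,u)$. Applying (3) to $uz$, we obtain
$$row_F(xz)=row_F\bigl(\psi(\delta^\circ(\psi^{-1}(x),z))\bigr)\qquad(|z|\le g).$$
Restrict this identity to $E'$. For $|z|=1$, it shows that $(S',E')$ is closed and that $\psi$ carries $\delta^\circ$ to its transition function. For general $|z|\le g$, it then shows that $(S',E')$ has no fault of length at most $g$. $\square$

## Appendix B. Processor Complexity

Assume that $n$ is known. Fix $\eta\in(0,1)$, and put $A=\lceil n^\eta\rceil$ and $h=8+\lfloor\eta\log_kn\rfloor$.

Call a quantity *small* if it is $O(A^{C_0})$ for a constant $C_0$ that does not depend on $\eta$. For instance, $k^h$ and all fixed powers of $\log n$ are small. Other hidden constants may depend on $\eta$. We achieve time $O(n/\log n)$ with a number of processors that is $mn$ times a small quantity. A sufficiently small $\eta$ then gives the bound of Theorem 3.1.

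**(Three Primitives)**

Each of the following operations takes constant time on a COMMON CRCW PRAM.

**(P1)** *Find the first marked cell among $N$ cells, using $N$ processors.*

This is a result of [FRW88]. It also lets us compare two vectors and find a position where they differ.

**(P2)** *In an array of small size $N$, list the first $g$ marked cells, or all of them if there are fewer, using a small number of processors.*

This is the familiar fact that one can count up to a logarithm in constant depth (see [FKPS85]). We recall a construction. Pad the array so that $N\ge A$; then $g=O(\log N)$. For each prefix of the array, it suffices to count its marks or to detect that there are more than $g$.

If there are at most $g$ marks, the product of the differences between their positions has at most $g^2\log N$ prime factors. So these positions are distinct modulo some prime bounded by $(\log N)^{O(1)}$. Test all moduli up to this bound in parallel. If none separates the positions, there are more than $g$ marks.

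Otherwise, move the marks to their residues under the first good modulus. Add the resulting $(\log N)^{O(1)}$ bits in a tree of constant depth and arity $\lceil\sqrt{\log N}\rceil$. Each node finds its tuple of inputs, by parallel comparison, in a list of all $2^{O(\sqrt{\log N}\log\log N)}$ possible tuples and their sums. This list is built once, in polylogarithmic time.

**(P3)** *Suppose we have $N\le n^{O(1)}$ items, some of them marked, and that a small number of processors can test two items for equality in constant time. Select $g$ pairwise unequal marked items, or one of each value if there are fewer than $g$ values. Use $N$ times a small number of processors.*

Use a tree of arity $A$, which has constant depth. Each node receives at most $Ag$ items from its children. It discards every item equal to an earlier one, and keeps the first $g$ of the rest by (P2). By induction, each node keeps either $g$ distinct values or all the marked values below it.

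**(Dictionaries of Rows)**

We work with three tables: $X_g$, $X_{4g}$, and the table $X_*$ with rows $S\Sigma^{\le h}$ and columns $E$. Rows are indexed by pairs $(s,u)$ and columns by pairs $(v,e)$; repeated words do no harm. We store $E$ as a list and reserve $g^2$ positions for each promotion, filling unused positions with $\lambda$.

The numbers of rows and columns of each table are at most $n$ times a small quantity. A change of the basis adds only a small number of rows and columns. Entries need not be stored, since a processor obtains any entry with one query.

For each table we maintain a *dictionary*, consisting of:

- a list of *representatives*, one for each distinct row, and hence at most $n$;
- for each row index, a pointer to its representative;
- for each pair of representatives, a *separator*, that is, a column on which they differ.

*Locating a word.* Given any word $x$, we can find the representative with the same row as $x$, if there is one. For every other representative, we also find a column separating it from $x$.

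To do this, split the representatives into blocks of size $A$. For each pair in a block, query $x$ on the pair's separator and eliminate the member that disagrees with $x$. Each eliminated representative records one such column, chosen by (P1). At most one member of each block survives, and a representative with the row of $x$ is never eliminated.

Repeat this on the survivors, keeping one array position per block. After $\lceil1/\eta\rceil$ levels, at most one survivor remains, and we compare it with $x$ on all columns. The operation takes constant time and $n$ times a small number of processors.

*Adding columns.* The *signature* of a row index consists of its old representative and its entries in the new columns. Two rows are equal exactly when their signatures are equal, and signatures have small size. Mark the indices whose signature differs from that of their old representative. While marks remain, perform the following *pass*.

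1. Select marked indices by (P3), and append them to the list of representatives.
2. Compare every marked index with the selected ones. If it matches one, set its pointer and unmark it.
3. Give each new representative a separator from every other representative. If the two had different old representatives, copy the separator of those. Otherwise take a new column on which they differ.

*Adding rows.* After the columns have been added, locate each new row and mark those that match no representative. Compare the marked rows pairwise on all columns; there is only a small number of them. Then perform passes as above, taking the equality tests and the separators from these comparisons and from the locating step. The initial dictionaries are built in the same way, starting from empty lists.

A pass takes constant time and $n$ times a small number of processors. Every pass, except possibly the last one of an update, appends $g$ representatives. By (1), the total number of passes in the whole execution is therefore $O(1+n/g)=O(n/\log n)$.

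**(The Lines of the Algorithm)**

*Lines 3–5.* The number of distinct rows is the length of the list of representatives. The words of $S$ flag their own representatives, and (P3) selects among the others. The selected words are also row indices of $X_*$, whose dictionary identifies the pairs with equal $E$-rows. The dictionary of $X_{4g}$ or $X_g$ supplies the columns to be added.

*Line 6.* Let $\sigma(x)$ be the word of $S$ with the same $E$-row as $x$, if there is one. The dictionary of $X_*$ gives $\sigma(su)$ for all $s\in S$ and $|u|\le h$. In particular, it gives $\delta(s,a)=\sigma(sa)$.

Call $(s,ua)$ a *break* if $\sigma(su)$ is defined but $\sigma(sua)$ is undefined or differs from $\delta(\sigma(su),a)$. All pairs with $|ua|\le h$ can be tested at once. If none is a break, induction gives $\sigma(su)=\delta(s,u)$ for $|u|\le h$, so the basis is $h$-clean.

Otherwise, choose a shortest break $(s,ua)$ by (P1). Then $\sigma(sv)=\delta(s,v)$ for every prefix $v$ of $u$. Hence $sua$ and $\delta(s,ua)$ have different $E$-rows, and their separator $e$ gives a fault $(s,ua,e)$. All the states $s_j$ along this fault are known.

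*Line 8.* The transition table and the accepting states are written in parallel.

*Obtaining the fault in line 10.* Locate all prefixes of the counterexample $w$ in the dictionary of $X_*$. This uses $mn$ times a small number of processors. Some prefix $w'$ gives a break $(\lambda,w')$, for otherwise $\sigma(w)=\delta(\lambda,w)$ and $w$ would be classified correctly. Take the shortest such prefix. As in line 6, we obtain a fault $(\lambda,w',e)$ with all its states known. The column $e$ comes from the locating step.

*Using a fault in lines 7 and 10.* Follow the proof of Lemma 3.3 with $i=0$ and $T=S$. The basis is $c$-clean, so $\delta(t,u)=\sigma(tu)$ is available for $|u|\le c$. Test all possible witnesses at all positions simultaneously. This takes $O((m+h)nk^h)$ queries. Then (P1) finds a shortest witness for each position and, for each $r\le c$, a position $j_r$ with $d(j_r)=r$.

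Apart from the passes already counted, an iteration takes constant time. By (1), the total time is $O(n/\log n)$, and no step uses more than $mn$ times a small number of processors. $\square$

## Appendix C. Learning without a Bound on the Number of States

Run the implementation of Appendix B with the guesses $\nu=2,4,8,\dots$ in place of $n$, starting afresh each time. Abandon a run as soon as $S$ or one of the lists of representatives has more than $\nu$ elements.

The analysis used $n$ only to choose the parameters and to bound the sizes of these sets. So the run with guess $\nu$ either halts or is abandoned within $O(\nu/\log\nu)$ steps, and it uses $O(m\,\nu^{1+\varepsilon})$ processors. A dfa is output only after the teacher answers YES, so any output is correct.

The first guess $\nu\ge n$ is never abandoned, and it is at most $2n$. The total time is therefore
$$\sum_{j=1}^{\lceil\log n\rceil}O(2^j/j)=O(n/\log n).$$
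No bound on $m$ is needed in advance, since the processors that handle a counterexample are assigned when it arrives. This completes the proof of Theorem 3.1. $\square$
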